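# Compact prederivatives of gamma paraconvex set-valued maps and a critical exponent of paraconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a $\gamma$-paraconvex set-valued mapping from $\ell_p$ ($1<p<\infty$) to $\mathbb R^m$ ($m\ge2$), with nonempty uniformly bounded values on a ball, must have a strict prederivative generated by a norm compact set of operators at a generic point of that ball. This happens exactly when $m<2p-1$ and either $\gamma\ge 2p/(2p+1-m)$ or $\gamma>2$. Sufficiency holds in every asymptotically $p$-smooth Banach space. For mappings from $\ell_2$ to the plane, the critical exponent is $4/3$. The same exponent decides whether the linear scalarizations must have a common point of Fréchet differentiability. We apply the results to multipliers of Pareto minimizers.

**MSC:** 49J52; 49J53; 46G05

**Keywords:** $\gamma$-paraconvex set-valued mapping; compact prederivative; asymptotic smoothness; Pareto minimizer

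## 1 Introduction

Let $X$ and $Y$ be Banach spaces and let $G:X\rightrightarrows Y$. A prederivative of $G$ is a positively homogeneous mapping that controls the increments of $G$ to first order. The notion is due to Ioffe [1]. Prederivatives generated by norm compact sets of linear operators are especially useful, for instance in inverse and implicit function theorems [1, 2].

Gaydu, Geoffroy and Marcelin [3] proved existence theorems for prederivatives of convex set-valued mappings. Huang and Ning [4] extended them to $\gamma$-paraconvex mappings. The prederivative in [4] is $L\|\cdot\|B_Y$, which is generated by a whole ball of operators, and for $\gamma\ge1$ the exponent affects only the constant $L$.

More is known for real functions. Extending Asplund's theorem [5], Rolewicz [6] showed that a continuous $\gamma$-paraconvex function on an Asplund space is generically Fréchet differentiable for every $\gamma>1$; see also [7, 8]. This handles countably many of the scalarizations $x\mapsto\inf\langle y^*,G(x)\rangle$, but a prederivative of $G$ must control all of them. The differentiability theorems for set-valued mappings in [9, 10] concern finite dimensional domains, where compactness is automatic.

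Two questions arise. Can the prederivative of [4] be replaced, at a generic point, by a compact one? Does the answer depend on the size of $\gamma>1$?

We answer both for $X=\ell_p$ and $Y=\mathbb R^m$, where $1<p<\infty$ and $m\ge2$, under the boundedness assumption of [4]. The replacement is always possible if and only if

$$m<2p-1\quad\text{and}\quad\Big(\gamma\ge\gamma_c:=\frac{2p}{2p+1-m}\ \text{ or }\ \gamma>2\Big).\tag{1.1}$$

The main point is the exponent $\gamma_c$, together with the positive result at $\gamma=\gamma_c$. We first prove existence, then construct counterexamples, and finally consider Pareto minimizers.

Several ideas have earlier sources. Asymptotic smoothness was used for differentiability in [11], and its interplay with the dimension of the target is central to the work of Lindenstrauss, Preiss and Tišer [12] on single-valued Lipschitz mappings. Lemma 3.1 uses the device of almost maximizing a derivative, as in [13]. Our counterexamples add kinks in new coordinate directions, in the spirit of [14].

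## 2 Preliminaries

Throughout, $X$ is a real Banach space, $Y=\mathbb R^m$ is Euclidean with $m\ge2$, and $B_X,B_Y$ are the closed unit balls. We put $k=m-1$ and $\kappa=k/2$. The family of closed subspaces of finite codimension in $X$ is denoted by $\mathcal Z$. The set $C\subseteq Y$ is a closed convex cone with dual cone $C^+$.

**Definition 2.1** ([4, 15]) The mapping $G$ is *$C$-$\gamma$-paraconvex with modulus $r$* if, for all $x,u\in X$ and $\theta\in[0,1]$,
$$\theta G(x)+(1-\theta)G(u)\subseteq G(\theta x+(1-\theta)u)+r\min\{\theta,1-\theta\}\|x-u\|^\gamma B_Y+C.$$
We omit $C$ when $C=\{0\}$. A real function on a convex set is $\gamma$-paraconvex if it satisfies the convexity inequality up to the error $r\min\{\theta,1-\theta\}\|x-u\|^\gamma$.

**Definition 2.2** ([1, 3]) A positively homogeneous $\Phi:X\rightrightarrows Y$ is a *strict prederivative* of $G$ at $x$ if, for each $\delta>0$ and all $u,u'$ sufficiently close to $x$,
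$$G(u)\subseteq G(u')+\Phi(u-u')+\delta\|u-u'\|B_Y.$$
It is a *pseudo strict prederivative* at $(x,y)$ if this holds with $G(u)$ intersected with a neighborhood of $y$, which may depend on $\delta$. We call $\Phi$ *compact* if $\Phi(h)=\{Th:T\in\mathcal T\}$ for a norm compact set $\mathcal T$ of bounded linear operators.

**Definition 2.3** (cf. [11]) Let $1<p<\infty$. The space $X$ is *asymptotically $p$-smooth* if there is $K>0$ such that, for every $x\in X$ and $t>0$, some $Z\in\mathcal Z$ satisfies
$$\|x+h\|^p\le\|x\|^p+Kt^p,\qquad\forall h\in Z\cap tB_X.\tag{2.1}$$

Examples are $\ell_p$, Hilbert spaces ($p=2$) and $c_0$ (every $p$).

Let $f$ be Lipschitz and $\gamma$-paraconvex with modulus $r$ on an open convex set $U$, where $\gamma>1$. Then
$$f(x+\theta h)-f(x)\le\theta\big(f(x+h)-f(x)+r\|h\|^\gamma\big),\qquad 0<\theta\le1.\tag{2.2}$$
Hence the directional derivative exists and is given by
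$$f'(x;v)=\inf_{t>0}\Big(\frac{f(x+tv)-f(x)}t+rt^{\gamma-1}\|v\|^\gamma\Big).$$
It is sublinear in $v$, so $\partial f(x)=\{a\in X^*:a\le f'(x;\cdot)\}$ is nonempty. Moreover, $a\in\partial f(x)$ if and only if
$$f(x+h)\ge f(x)+a(h)-r\|h\|^\gamma\quad\text{whenever }x+h\in U.\tag{2.3}$$
For small $t>0$ put
$$\omega_f(x,t)=\inf_{Z\in\mathcal Z}\ \sup_{h\in Z\cap tB_X}\big(f(x+h)-f(x)\big).$$
By (2.2),
$$\beta_f(x):=\lim_{t\downarrow0}\frac{\omega_f(x,t)}t=\inf_{t}\Big(\frac{\omega_f(x,t)}t+rt^{\gamma-1}\Big).\tag{2.4}$$
If $f$ depends on a parameter, is jointly Lipschitz and has a fixed modulus, the two infimum formulas show that $f'(x;v)$ and $\beta_f(x)$ are jointly upper semicontinuous in $x$ and the parameter.

We use the following hypothesis from [4].

**(H)** $G$ is $C$-$\gamma$-paraconvex with modulus $r$. For $x\in\bar x+\alpha B_X$ we have $G(x)=A(x)+E(x)$, where $\emptyset\ne A(x)\subseteq\eta B_Y$, the set $E(x)$ is convex, and $0\in E(x)\subseteq C$.

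By [4, Theorem 3.2], if (H) holds and $\gamma\ge1$, then $G+C$ is Lipschitz on $U:=\operatorname{int}(\bar x+\frac\alpha4B_X)$. Put
$$\Sigma=\{q\in C^+:\|q\|_\infty=1\},\qquad\varphi_q(x)=\inf\langle q,G(x)\rangle=\inf\langle q,A(x)\rangle.$$
Then $\varphi$ is Lipschitz on $U\times\Sigma$, and each $\varphi_q$ is $\gamma$-paraconvex with modulus $r'=r\sqrt m$. We disregard the trivial case $C=Y$.

**Lemma 2.1** *Assume* (H) *with $\gamma>1$, and let $x\in U$. Each of the following statements implies the next.*

(a) *$\beta_{\varphi_q}(x)=0$ for all $q\in\Sigma$.*

(b) *If $x_j\to x$, $q_j\in\Sigma$ and $a_j\in\partial\varphi_{q_j}(x_j)$, then a subsequence of $(q_j,a_j)$ converges in norm to some $(q,a)$ with $a\in\partial\varphi_q(x)$.*

(c) *$G+C$ has a compact strict prederivative at $x$.*

*Proof* Assume (a). We may suppose that $q_j\to q$. Given $\varepsilon>0$, choose $t$ and $Z\in\mathcal Z$ with $r't^{\gamma-1}\le\varepsilon$ and $\varphi_q(x+h)-\varphi_q(x)\le\varepsilon t$ on $Z\cap tB_X$. By (2.3), $\|a_j|_Z\|\le3\varepsilon$ for large $j$. Thus the bounded sequence $(a_j)$ is eventually within $3\varepsilon$ of the finite dimensional space $Z^\perp$. It is therefore totally bounded. Passing to the limit in (2.3) gives (b).

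Assume (b). Then $\mathcal K=\bigcup_{q\in\Sigma}\partial\varphi_q(x)$ is compact. Given $\varepsilon>0$, all sets $\partial\varphi_q(u')$ with $u'$ near $x$ lie within $\varepsilon$ of $\mathcal K$. Put $N(h)=\max_{a\in\mathcal K}|a(h)|$. Applying (2.3) at $u'$, we get, for $u,u'$ near $x$ and all $q\in\Sigma$,
$$\varphi_q(u')\le\varphi_q(u)+N(u-u')+2\varepsilon\|u-u'\|.$$
Since $G(u')+C$ is convex, separation yields
$$G(u)+C\subseteq G(u')+C+N(u-u')B_Y+3\varepsilon\|u-u'\|B_Y.$$
Finally, $N(\cdot)B_Y$ is generated by the compact set $\{a(\cdot)y:a\in\mathcal K,\ y\in B_Y\}$. □

## 3 Compact prederivatives of gamma paraconvex set-valued mappings

In this section $X$ is asymptotically $p$-smooth and $m<2p-1$. In the three lemmas we take $\gamma=\gamma_c$, so that
$$\frac1\gamma=1-\frac\kappa p,\qquad1<\gamma<p,\qquad1+\kappa<p.\tag{3.1}$$
Let $S\subseteq\mathbb R^k$ be a closed ball, and let $S'$ be the concentric ball with radius larger by $1$. We consider functions $F_s:U\to\mathbb R$, $s\in\mathbb R^k$, which are $\gamma$-paraconvex with modulus $r$, are $L$-Lipschitz in each variable on $U\times S'$, and satisfy
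$$-|w|^2\le F_{s+w}(x)+F_{s-w}(x)-2F_s(x)\le0.\tag{3.2}$$
Fix $\delta>0$ and define the compact sets
$$D(x)=\{s\in S:\beta_{F_s}(x)\ge4\delta\}.$$
The mapping $D$ is upper semicontinuous.

By (3.2), each increment $g(s)=F_s(x+h)-F_s(x)$ satisfies $\max\{g(s+w),g(s-w)\}\ge g(s)-|w|^2/2$. Together with (2.4), this gives the following fact whenever $rt^{\gamma-1}<\delta$, $\delta t\le1$ and $x+tB_X\subseteq U$.

**(∗)** If $s_0\in D(x)$ and $Z\in\mathcal Z$, there is $h\in Z\cap tB_X$ such that $F_s(x+h)\ge F_s(x)+2\delta t$ on at least half, by volume, of the ball $|s-s_0|\le\sqrt{\delta t}$.

We write $c_0t^\kappa$ for half the volume of that ball. The plan is to find points where $D(x)$ has small volume, and then nearby points where it is empty.

**Lemma 3.1** *Let $V\subseteq U$ be nonempty and open, and let $\zeta>0$. There are a nonempty open $V'\subseteq V$ and $Z_0\in\mathcal Z$ such that*
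$$\chi(x,s):=\sup_{e\in Z_0\cap B_X}\big(-F_s'(x;e)\big)\quad\text{satisfies}\quad\int_{S'}\chi(x,s)\,ds\le\zeta,\quad\forall x\in V'.$$

*Proof* The function $H(x,s)=\sup_{v\in B_X}(-F'_s(x;v))$ is lower semicontinuous and takes values in $[0,L]$. Let $M=\sup_{x\in V}\int_{S'}H(x,s)\,ds$. Given $\sigma>0$, choose $x_0\in V$ at which the integral exceeds $M-\sigma^p$.

By the Lindelöf property and monotone convergence, there is a finite set $I\subseteq B_X$ containing $0$ such that $H_0(x,s)=\max_{v\in I}(-F_s'(x;v))$ also has integral greater than $M-\sigma^p$ at $x_0$. By Fatou's lemma this remains true on a neighborhood $V'\subseteq V$ of $x_0$.

Use (2.1) to choose $Z_0$ with $\|v+\sigma e\|\le1+K\sigma^p$ for all $v\in I$ and $e\in Z_0\cap B_X$. Sublinearity gives $H_0+\sigma\chi\le(1+K\sigma^p)H$. Hence, on $V'$,
$$\int_{S'}\chi(x,s)\,ds\le(1+KL\operatorname{vol}S')\,\sigma^{p-1}.$$
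It remains to take $\sigma$ small. □

**Lemma 3.2** *For every $b>0$, the set $\{x:\operatorname{vol}D(x)<b\}$ is dense in $U$.*

*Proof* Suppose that $\operatorname{vol}D(x)\ge b$ on a nonempty open set $V$. The numbers $\theta\in(0,\frac12)$, $\zeta>0$ and $t>0$ will be chosen small, in this order. Take $V'$ and $Z_0$ from Lemma 3.1, and a ball $x_0+2\rho B_X\subseteq V'$. Put $\bar F=\int_{S'}F_s\,ds$.

Fix $x\in x_0+\rho B_X$ and $Z\in\mathcal Z$. Let $s_1,\dots,s_N$ be a maximal family in $D(x)$ with mutual distances greater than $2\sqrt{\delta t}$. Then $Nt^\kappa\le c_1$, where $c_1$ depends only on $S$ and $\delta$.

Apply (∗) and (2.1) successively to choose $h_n\in Z\cap Z_0\cap tB_X$ and disjoint sets $E_n\subseteq S'$ with
$$F_s(x+h_n)\ge F_s(x)+2\delta t\quad(s\in E_n),\qquad\Big\|\sum_n\xi_nh_n\Big\|^p\le Kt^p\sum_n|\xi_n|\quad(\xi\in\{0,\pm1\}^N).$$
The balls of radius $2\sqrt{\delta t}$ about the $s_n$ cover $D(x)$, so $\operatorname{vol}\bigcup E_n\ge b':=2^{-k-1}b$. By (3.1), all the displayed sums have norm at most $\tau:=(Kc_1)^{1/p}t^{1/\gamma}$. We require $\tau\le\rho$.

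Now let the $\xi_n$ be independent, with $\mathbb P(\xi_n=1)=\mathbb P(\xi_n=-1)=\theta$ and $\xi_n=0$ otherwise. Put $h=\sum\xi_nh_n$ and $h^n=h-\xi_nh_n$. For a symmetric random vector $v$, midpoint paraconvexity gives
$$\mathbb EF_s(y+v)\ge F_s(y)-2^{\gamma-1}r\,\mathbb E\|v\|^\gamma.\tag{3.3}$$
For $v=h$ or $v=h^n$, Jensen's inequality bounds the error by $\varepsilon t$, where $\varepsilon=2^{\gamma-1}r(2\theta Kc_1)^{\gamma/p}$. In particular, $\mathbb EF_s(x+h)\ge F_s(x)-\varepsilon t$ for all $s$.

For $s\in E_n$ we have the three estimates
$$\begin{aligned}
\mathbb EF_s(x+h^n+h_n)&\ge F_s(x)+2\delta t-\varepsilon t,\\
\mathbb EF_s(x+h^n)&\ge\mathbb EF_s(x+h^n+h_n)-\frac t\theta\,\mathbb E\chi(x+h,s)-rt^\gamma,\\
\mathbb EF_s(x+h)&\ge\mathbb EF_s(x+h^n)-2^{\gamma-1}rt^\gamma.
\end{aligned}$$
The first and third follow from (3.3). The second follows from $F_s(y-h_n)\ge F_s(y)-t\chi(y,s)-rt^\gamma$, because $\chi\ge0$ and the event $\xi_n=1$ has probability $\theta$ and is independent of $h^n$.

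Combining these estimates and integrating over $S'$, we obtain
$$\mathbb E\bar F(x+h)-\bar F(x)\ge t\Big(2\delta b'-\varepsilon\operatorname{vol}S'-\frac\zeta\theta-2^\gamma rt^{\gamma-1}\operatorname{vol}S'\Big).$$
Choose $\theta$, $\zeta$ and $t$ so that each subtracted term is at most $\delta b'/3$. These choices do not depend on $x$ or $Z$. Thus, for all small $t$, all $x\in x_0+\rho B_X$ and all $Z\in\mathcal Z$, some $h\in Z\cap\tau B_X$ increases $\bar F$ by at least $\delta b't$.

Starting from $x_0$, make $J=\lfloor\rho^p/(K\tau^p)\rfloor$ such steps. By (2.1), we can choose the subspaces so that all the points stay in $x_0+\rho B_X$. The total increase of $\bar F$ is at least $J\delta b't$, which is of order $t^{1-p/\gamma}$. This tends to infinity as $t\to0$, although $\bar F$ is Lipschitz. □

**Lemma 3.3** *The set $\{x:D(x)=\emptyset\}$ is open and dense in $U$.*

*Proof* Openness follows from upper semicontinuity. Since $\gamma<p$, there is $c_2>0$ with
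$$r(Ku)^{\gamma/p}\le\delta/2+c_2u,\qquad\forall u\ge0.$$
Put $b=\delta c_0/(2c_2)$. By Lemma 3.2, it suffices to approximate a point $x_0$ with $\operatorname{vol}D(x_0)<b$.

Choose an open set $E$ with $D(x_0)\subseteq E\subseteq S'$ and $\operatorname{vol}E<b$. For all small $\rho$, the set $E$ contains the $\rho$-neighborhood of $D(x)$ whenever $\|x-x_0\|\le\rho$. Suppose that $D(x)\neq\emptyset$ throughout this ball.

Let $t$ be small and $J=\lfloor\rho^p/(Kt^p)\rfloor$. We construct $x_1,\dots,x_J$ so that, for $0\le i\le j\le J$:

(i) $\|x_j-x_i\|^p\le K(j-i)t^p$;

(ii) $F_s(x_j)\ge F_s(x_i)-r\|x_j-x_i\|^\gamma-\delta t/2$ for all $s\in S'$;

(iii) if $j\ge1$, then $F_s(x_j)\ge F_s(x_{j-1})+2\delta t$ on a set $E_j\subseteq E$ of volume at least $c_0t^\kappa$.

To do so, fix a finite $\delta t/(4L)$-net of $S'$. At each point already constructed, select one subgradient of $F_s$ for each $s$ in the net. Choose the next increment by (∗), within the kernels of all selected subgradients and within the subspaces given by (2.1) for the vectors $x_{j-1}-x_i$. Then (i) and (iii) hold, and (ii) follows from (2.3).

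Put $f_j(s)=F_s(x_j)+c_2jt^{1+\kappa}$ and $M_j=\max_{i\le j}f_i$. By (i) and (3.1),
$$r\|x_j-x_i\|^\gamma\le t\,r\big(K(j-i)t^\kappa\big)^{\gamma/p}\le\delta t/2+c_2(j-i)t^{1+\kappa}.$$
Thus (ii) gives $M_j\le f_j+\delta t$. By (iii), it follows that $M_j\ge M_{j-1}+\delta t$ on $E_j$. Since $M_j$ is nondecreasing in $j$,
$$\delta c_0Jt^{1+\kappa}\le\int_E(M_J-M_0)\,ds\le b\big(L\rho+c_2Jt^{1+\kappa}\big).$$
By the choice of $b$, the quantity $Jt^{1+\kappa}$ stays bounded as $t\to0$. This contradicts $1+\kappa<p$. □

**Theorem 3.1** *Let $X$ be asymptotically $p$-smooth, and assume* (H) *and* (1.1). *Then statements* (a)–(c) *of Lemma 2.1 hold on a dense $G_\delta$ subset of $U$. In particular, $G+C$ has a compact strict prederivative at every point of this set.*

*Proof* If $\gamma>2$, the functions $\varphi_q$ are convex (cf. [15]), since their lower second symmetric derivatives along lines are nonnegative. As $U$ is bounded, in either case of (1.1) they are $\gamma_c$-paraconvex with a common modulus.

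The set $\Sigma$ is the union of the compact convex sets $Q$ obtained by fixing one coordinate to be $1$ or $-1$. Delete that coordinate, regard a nonempty $Q$ as a subset of $\mathbb R^k$, and take the Moreau envelope in the weight:
$$F_s(x)=\max_{q\in Q}\big(\varphi_q(x)-\tfrac12|q-s|^2\big).$$
This function is concave in $s$, being a partial maximum of a jointly concave function. Also, $F_s(x)+|s|^2/2$ is convex in $s$. Hence (3.2) holds. The Lipschitz and paraconvexity assumptions pass to the maximum.

Let $S$ be the ball of radius $\sqrt k+\eta$ about $0$. Given $x\in U$ and $q\in Q$, the concave function $q'\mapsto\varphi_{q'}(x)$ has a supergradient $z$ at $q$ with $|z|\le\eta$. It is obtained from a minimizer of $\langle q,\cdot\rangle$ on $\operatorname{cl}A(x)$. For $s=q-z\in S$, the maximum defining $F_s(x)$ is attained at $q$. Therefore
$$F_s(x+h)-F_s(x)\ge\varphi_q(x+h)-\varphi_q(x)\quad\text{whenever }x+h\in U,\tag{3.4}$$
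and so $\beta_{\varphi_q}(x)\le\beta_{F_s}(x)$.

Apply Lemma 3.3 to each $Q$ and to $\delta=1,\frac12,\frac13,\dots$. Baire's theorem gives (a) on a dense $G_\delta$ set, and Lemma 2.1 gives (b) and (c). □

**Corollary 3.1** *Under the assumptions of Theorem 3.1, let $m=2$. Then there is a dense $G_\delta$ subset of $U$ at whose points all the functions $\varphi_q$, $q\in\Sigma$, are Fréchet differentiable.*

*Proof* Let $R$ be the set given by Theorem 3.1. We again use the exponent $\gamma=\gamma_c$, with a common modulus $r$. By (b) and (2.3), $\varphi_q$ is Fréchet differentiable at $x\in R$ if $\partial\varphi_q(x)$ is a singleton. So it suffices to show that, for each $\delta>0$, the set
$$\Gamma=\{x\in R:\operatorname{diam}\partial\varphi_q(x)>8\delta\text{ for some }q\in\Sigma\}$$
is nowhere dense.

Otherwise $\Gamma$ is dense near some $x_0\in R$. All subgradients near $x_0$ lie within $\delta$ of a compact set $\mathcal K$. Choose finitely many unit vectors that norm $\mathcal K-\mathcal K$ up to $\delta$. At each $x\in\Gamma$ near $x_0$, one of these vectors $v$ satisfies
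$$\varphi_q'(x;v)+\varphi_q'(x;-v)\ge3\delta\quad\text{for some }q\text{ in one of the sets }Q.$$
For fixed $v$ and $Q$ this is a closed condition on $x$. Hence, for some $v$ and $Q$, it holds along a segment $[x,x+\rho v]$. We may assume that $4r\rho^{\gamma-1}\le\delta/2$.

For small $t$, consider the points $u_j=x+2jtv$ of this segment, and put
$$d_j^+(s)=\frac{F_s(u_j+tv)-F_s(u_j)}t,\qquad d_j^-(s)=\frac{F_s(u_j)-F_s(u_j-tv)}t.$$
By (3.4), $d_j^+-d_j^-\ge2\delta$ at some point of $S$. By (3.2), $d_j^+-d_j^-\ge\delta$ on a subset of $S'$ of length at least $\sqrt{\delta t}$.

On the other hand, (2.3) at $u_j+tv$ and $u_l-tv$ gives $d_l^-\ge d_j^+-4r\rho^{\gamma-1}\ge d_j^+-\delta/2$ for $j<l$. Since $|d_j^\pm|\le L$, each $s$ belongs to at most $1+4L/\delta$ of those subsets. Thus $(\rho/2t)\sqrt{\delta t}$ stays bounded as $t\to0$, a contradiction. □

**Remark 3.1** Theorem 3.1 replaces the norm in the prederivative $L\|\cdot\|B_Y$ of [4, Theorem 3.2] by the supremum of a compact set of functionals. For convex mappings in finite dimensions, Corollary 3.1 is related by duality to results on directions of segments in convex surfaces [16, 17].

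## 4 Sharpness of the exponents

In this section $X=\ell_p$, $1<p<\infty$, with unit vectors $e_n$. We write $P_n$ for the projection onto the first $n$ coordinates.

**Lemma 4.1** *Let $W,b_1,b_2,\ldots:B_X\to\mathbb R$ be lower semicontinuous, uniformly bounded, and $\gamma$-paraconvex with a common modulus. Suppose that*
$$\sup_{x\in B_X}\sum_n\big(b_n(x)-W(x)\big)_+^\kappa<\infty,\qquad\liminf_nb_n(x+te_n)\ge W(x)+t\quad(0<t\le1-\|x\|).\tag{4.1}$$
*Then there are a $\gamma$-paraconvex $G:X\rightrightarrows\mathbb R^m$, with domain $B_X$ and closed bounded graph, and a pointed closed convex cone $C$ with nonempty interior, having the following property. For every $x$ with $\|x\|<1$ there is $y\in G(x)$ such that neither $G$ nor $G+C$ has a compact pseudo strict prederivative at $(x,y)$. If $W$ and all $b_n$ are convex, so is $G$.*

*Proof* Choose $R$ with $R^k$ greater than the supremum in (4.1). Let $(w_n)$ be dense in the ball $\{w\in\mathbb R^k:|w|\le R\}$. For $x\in B_X$ and $|w|\le R$ define
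$$\Psi(x,w)=\max\Big\{W(x)+|w|^2,\ \sup_n\big(b_n(x)+|w|^2-|w-w_n|^2\big)\Big\}.$$
With $M>\sup\Psi$, put
$$G(x)=\{(w,z):|w|\le R,\ \Psi(x,w)\le z\le M\},\qquad C=\{(w,z):z\ge3R|w|\}.$$
Each function in the definition of $\Psi$ is the sum of a paraconvex function of $x$ and a convex function of $w$. Hence $G$ is $\gamma$-paraconvex, and it is convex when $W$ and the $b_n$ are. Its graph is closed and bounded.

Fix $x$ with $\|x\|<1$. The balls with centers $w_n$ and radii $(b_n(x)-W(x))_+^{1/2}$ have total volume less than that of the ball of radius $R$. Choose $w$ with $|w|\le R$ outside all of them. Then $\Psi(x,w)=W(x)+|w|^2$. Let $y=(w,\Psi(x,w))$.

Since $\Psi(u,\cdot)$ is $2R$-Lipschitz, every $(w',z)\in G(u)+C$ satisfies $z\ge\Psi(u,w)-3R|w'-w|$. Along a subsequence with $w_n\to w$, condition (4.1) therefore gives, for every small $t>0$,
$$\liminf_n\ d\big(y,G(x+te_n)+C\big)\ge\frac t{1+3R}.$$
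However, $\sup_{T\in\mathcal T}|Te_n|\to0$ for every compact set $\mathcal T$ of operators into $\mathbb R^m$. So Definition 2.2 fails, for both $G$ and $G+C$, with $u=x$, $u'=x+te_n$ and $\delta<1/(1+3R)$. □

The next lemma is needed only when $m\ge2p-1$.

**Lemma 4.2** *There are continuous convex functions $0=W_0\le W_1\le\dots\le1$ on $B_X$, with $W_n=W_n\circ P_n$, whose limit $W$ satisfies*
$$\sup_{x\in B_X}\sum_n\big(W_{n-1}(x)+|x_n|-W(x)\big)_+^{p-1}<\infty.$$

*Proof* Fix a smooth even $\psi:\mathbb R\to[0,1]$ that equals $1$ for $\frac12\le|u|\le1$ and is supported in $\frac14<|u|<2$. Constants implied by $\lesssim$ depend only on $p$ and $\psi$. Let $\varepsilon\in(0,\frac18]$ be small, and put $t_j=2^{1-j}$ for $j\ge0$.

For finitely supported $x\in B_X$, let $\mu_i=|x_i|^p$ and $\tau_i=\sum_{l\ge i}\mu_l$. Starting with $\Lambda_0=1$, define
$$\sigma_j=\frac{t_j}{\Lambda_j},\qquad v_{ij}=\frac{\tau_i}{\sigma_j},\qquad o_j=\sum_i\frac{\mu_i}{\sigma_j}\,\psi\Big(\frac{x_i}{t_j}\Big)e^{-v_{ij}},\qquad\Lambda_{j+1}=\Lambda_je^{\varepsilon o_j}.$$
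Set
$$V(x)=\|x\|^p-\varepsilon\sum_jt_jo_j.$$
For nonincreasing $f\ge0$, comparison with an integral gives
$$\sum_{i:\,x_i\ne0}\frac{\mu_i}{\sigma_j}f(v_{ij})\le\int_0^\infty f.\tag{4.2}$$
Thus $0\le o_j\le1$, $\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j$ and $\sigma_j/4\le\sigma_{j+1}\le\sigma_j/2$.

*Step 1: $V$ is convex.* By uniform convergence, we may set $o_j=0$ for $j>J$. Along a segment, $V$ is then $C^1$, and it is $C^2$ except at finitely many points. Discard the coordinates that vanish identically on the segment, and differentiate where the others are nonzero. Unrestricted sums over $j$ in this step run over $j\le J$.

Put $\xi_i=x_i'/x_i$ and $\lambda_j=\log\sigma_j$. Let $j(i)$ be the largest $j$ with $\sigma_j\ge\tau_i$. We claim that
$$V''\gtrsim\mathcal Q:=\sum_i\Lambda_{j(i)}\mu_i\xi_i^2.\tag{4.3}$$
Define
$$A_j=\sum_i\frac{\mu_i}{\sigma_j}|\xi_i|e^{-v_{ij}/4},\qquad E_j=\sum_{t_j/4<|x_i|<2t_j}\frac{\mu_i}{\sigma_j}\xi_i^2e^{-v_{ij}/4},\qquad H_j=\sum_i\frac{\mu_i}{\sigma_j}\psi\Big(\frac{x_i}{t_j}\Big)e^{-v_{ij}}\frac{\tau_i''}{\sigma_j}.$$
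Here $H_j\ge0$. Since $v_{lj}\le v_{ij}$ for $l\ge i$, we have $|\tau_i'|/\sigma_j\le pe^{v_{ij}/4}A_j$. The first two derivatives of $\mu_i\psi(x_i/t_j)$ are $O(\mu_i|\xi_i|)$ and $O(\mu_i\xi_i^2)$. The product rule and (4.2) now give
$$|o_j'|\lesssim A_j+|\lambda_j'|,\qquad o_j''=-H_j+R_j,\qquad|R_j|\lesssim E_j+A_j^2+(\lambda_j')^2+|\lambda_j''|.\tag{4.4}$$
Because $\lambda_j=\log t_j-\varepsilon\sum_{l<j}o_l$ and the weights $t_j$ are geometric,
$$\sum t_j(\lambda_j')^2\lesssim\varepsilon^2\sum t_j\big(A_j^2+(\lambda_j')^2\big),\qquad\sum t_j|\lambda_j''|\le\varepsilon\sum t_j(H_j+|R_j|).$$
For small $\varepsilon$, we absorb the terms in $\lambda_j'$ and $R_j$ and obtain, with $c$ independent of $\varepsilon$ and $J$,
$$V''\ge\tau_1''+\frac\varepsilon2\sum t_jH_j-c\varepsilon\sum t_j(E_j+A_j^2).\tag{4.5}$$

We first bound the last sum. The numbers $v_{ij}$ at least double when $j$ increases by one, so $\Lambda_j\le(1+2v_{ij})\Lambda_{j(i)}$. Each $i$ occurs in at most three of the sums $E_j$. By the Cauchy–Schwarz inequality and (4.2),
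$$t_jA_j^2\lesssim\Lambda_j\sum_i\mu_i\xi_i^2v_{ij}^{1/2}e^{-v_{ij}/4}.$$
Summing over $j$ gives $\sum t_j(E_j+A_j^2)\lesssim\mathcal Q$.

Next, $\tau_i''=p(p-1)\sum_{l\ge i}\mu_l\xi_l^2$, and the terms of $o_j$ with $i>l$ add up to at most $v_{lj}$. So the coefficient of $p(p-1)\mu_l\xi_l^2$ in the first two terms of (4.5) is at least
$$1+\frac\varepsilon2\sum_{j<j(l)}\Lambda_j(o_j-v_{lj})\ge1+\frac{\Lambda_{j(l)}-1}4-\varepsilon\Lambda_{j(l)}\ge\frac{\Lambda_{j(l)}}8.$$
Here we used $\Lambda_{j+1}-\Lambda_j\le2\varepsilon\Lambda_jo_j$ and $\sum_{j<j(l)}v_{lj}\le2$. This proves (4.3) for small $\varepsilon$.

*Step 2: the effect of a tail.* Since $V$ is convex and even in each coordinate, it is nondecreasing in each $|x_i|$. Let $x_n\ne0$, let $\tau=\tau_n(x)$, and let $l$ be the largest index with $\sigma_l(x)\ge2\tau$. Then $\sigma_l(x)<8\tau$.

Consider the segment $x(\theta)=P_{n-1}x+\theta(x-P_{n-1}x)$, $\frac12\le\theta\le1$. Only finitely many $o_j$ are nonzero on it, and $A_j\le\tau/\sigma_j$. For small $\varepsilon$, induction using (4.4) and $\sum_{i<j}\sigma_i^{-1}\le\sigma_j^{-1}$ gives $|\lambda_j'|\le\tau/\sigma_j$, that is, $|\sigma_j'|\le\tau$.

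Hence $\tau\le\sigma_l\le9\tau$ along the segment. It follows that $\Lambda_{j(i)}\ge t_l/(9\tau)$ for $i\ge n$, and (4.3) gives $V''\gtrsim t_l$. Therefore
$$V(x)-V(P_{n-1}x)\gtrsim t_l.\tag{4.6}$$

*Step 3: summation.* Put $d_n=(V(P_{n-1}x)+|x_n|-V(x))_+\le|x_n|$. Suppose that $d_n>0$ and $t_{j+1}<|x_n|\le t_j$. By (4.6), $t_l\lesssim t_j$, so $j-l$ is bounded above and $\tau_n\le\sigma_l\lesssim\sigma_j$. Consequently
$$d_n^{p-1}\le\frac{2\mu_n}{t_j}\lesssim\frac1{\Lambda_j}\cdot\frac{\mu_n}{\sigma_j}\psi\Big(\frac{x_n}{t_j}\Big)e^{-v_{nj}}.$$
Summing, we obtain
$$\sum_nd_n^{p-1}\lesssim\sum_j\frac{o_j}{\Lambda_j}\le\frac2\varepsilon\sum_j\Big(\frac1{\Lambda_j}-\frac1{\Lambda_{j+1}}\Big)\le\frac2\varepsilon.$$
Set $W_n=V\circ P_n$. For general $x\in B_X$, apply this estimate to $P_Nx$, use $W\ge W_N$, and let $N\to\infty$. □

**Theorem 4.1** *Let $1<p<\infty$, $m\ge2$ and $\gamma>0$, and suppose that* (1.1) *fails. Then there are a $\gamma$-paraconvex $G:\ell_p\rightrightarrows\mathbb R^m$ and a cone $C$ as in the conclusion of Lemma 4.1. In particular, neither $G$ nor $G+C$ has a compact strict prederivative at any point of the open unit ball. If $m\ge2p-1$, then $G$ can be taken convex.*

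*Proof* Suppose that $m\ge2p-1$, that is, $\kappa\ge p-1$. The convex functions $W$ and $b_n(x)=W_{n-1}(x)+|x_n|$ from Lemma 4.2 satisfy (4.1), because $b_n-W\le1$.

In the remaining case, $\gamma\le2$ and $\gamma<\gamma_c<p$. On a bounded domain, increasing the exponent strengthens paraconvexity, so we may assume that $\gamma>1$. The modulus of smoothness of $\ell_p$ is then of power type $\gamma$. By Xu's inequality [18], $f=\|\cdot\|^\gamma$ satisfies
$$f(x+h)\le f(x)+f'(x)h+c\|h\|^\gamma,\qquad\forall x,h\in\ell_p.$$
Hence $-f$ is $\gamma$-paraconvex. Take
$$W=0,\qquad b_n(x)=|x_n|-\|x-P_nx\|^\gamma.$$
These functions are $\gamma$-paraconvex with a common modulus, and $b_n(x+te_n)\to t$.

Let $N_j$ be the number of indices $n$ with $b_n(x)>0$ and $2^{-j-1}<|x_n|\le2^{-j}$. The first such index gives
$$(N_j-1)2^{-(j+1)p}\le\|x-P_nx\|^p\le2^{-jp/\gamma}.$$
Thus
$$\sum_nb_n(x)_+^\kappa\le\sum_{j\ge0}\big(1+2^p2^{jp(1-1/\gamma)}\big)2^{-j\kappa}.$$
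The series converges, since $\gamma<\gamma_c$ means $\kappa>p(1-1/\gamma)$. Lemma 4.1 applies. □

**Example 4.1** Let $X=\ell_2$. Then (1.1) says that $m=2$ and $\gamma\ge4/3$. In that range, Corollary 3.1 gives a dense $G_\delta$ set of common points of Fréchet differentiability of all scalarizations of any mapping satisfying (H).

For $m=2$ and $1<\gamma<4/3$, the mapping of Theorem 4.1 has no such point in the open unit ball. Indeed, Fréchet differentiability of $\varphi_q$ at $x$ implies $\beta_{\varphi_q}(x)=0$, so a common point would yield a compact strict prederivative by Lemma 2.1. Nevertheless, each single scalarization is generically Fréchet differentiable by [6].

**Remark 4.1** The two borderlines behave differently: $\gamma=\gamma_c$ is admissible, whereas $m=2p-1$ is not. For $p>2$, the condition on $m$ also changes abruptly at $\gamma=2$. It is $m\le p+1$ for $\gamma=2$ and $m<2p-1$ for $\gamma>2$.

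## 5 Pareto minimizer and compact prederivative

Let $C\ne\{0\}$ be pointed, and let $G$ have compact values and satisfy (H) with $\gamma>1$. For $x\in U$ consider
$$(\mathrm P_x):\qquad\min\nolimits_C\ y\quad\text{s.t. }y\in G(x).$$
A point $y\in G(x)$ is a Pareto minimizer if $(y-C)\cap G(x)=\{y\}$.

**Definition 5.1** A pair $(q,a)\in\Sigma\times X^*$ is a *multiplier* of $(\mathrm P_x)$ if some Pareto minimizer $y$ satisfies
$$\langle q,v-y\rangle\ge a(u-x)-r'\|u-x\|^\gamma,\qquad\forall u\in U,\ v\in G(u).$$
We call $(\mathrm P_x)$ *stable* if, whenever $x_j\to x$, every sequence of multipliers of the problems $(\mathrm P_{x_j})$ has a subsequence converging in norm to a multiplier of $(\mathrm P_x)$.

**Theorem 5.1** *If $X$ is asymptotically $p$-smooth and* (1.1) *holds, then $(\mathrm P_x)$ is stable for all $x$ in a dense $G_\delta$ subset of $U$. If $X=\ell_p$, $\gamma>1$ and* (1.1) *fails, there are $G$ and $C$ as above for which no $(\mathrm P_x)$, $x\in U$, is stable.*

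*Proof* By (2.3), the inequality in Definition 5.1 means that $\langle q,y\rangle=\varphi_q(x)$ and $a\in\partial\varphi_q(x)$. For each $q\in\Sigma$, the compact set of minimizers of $\langle q,\cdot\rangle$ on $G(x)$ contains a Pareto minimizer: minimize over it a functional from $\operatorname{int}C^+$.

Thus the multipliers are exactly the pairs $(q,a)$ with $a\in\partial\varphi_q(x)$, and stability is statement (b) of Lemma 2.1. The first assertion follows from Theorem 3.1. The second follows from Theorem 4.1, since (b) implies (c). □

## 6 Conclusion

For mappings from $\ell_p$ to $\mathbb R^m$ satisfying (H), with $1<p<\infty$ and $m\ge2$, condition (1.1) characterizes when compact strict prederivatives must exist generically. For compact values, a nontrivial pointed cone and $\gamma>1$, it also characterizes generic stability of Pareto multipliers. In the scalar theorem of Rolewicz every exponent $\gamma>1$ suffices. For mappings from $\ell_2$ to the plane, one already needs $\gamma\ge4/3$.
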